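\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{aspt}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Eso}{\mathcal{E}_{so}}
\newcommand{\Eta}{\mathcal{E}_{ta}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{Nearly Linearly Many ReLU Tasks Are Diverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Source tasks are diverse if every representation that fits them also fits every target task. With $d$ shared features and linear prediction functions, $d$ tasks are enough. For ReLU prediction functions, Xu and Tewari (2021) gave instances that require exponentially many. We show that nearly linearly many random tasks suffice whenever the features of two independent inputs are nearly orthogonal. If the learner has width $D$, then $O(D\log d)$ random ReLU tasks force every measurable representation that fits them to contain the true features linearly, up to an error proportional to the source error and a polynomially small bias. Diversity follows for bounded Lipschitz target networks of any depth. The result needs no bound on the learner's weights and covers the other common activations. For $D\ge 2d$ we prove a matching $\Omega(D\log d)$ lower bound for every choice of tasks. If the learner's norm is limited instead of its width, the optimal bias with $T$ tasks is of order $d^2/T$ at the scale of the true model. Our main tool is a matrix concentration inequality for the set of neurons activated by a random input, which holds even when there are far more neurons than features.
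\end{abstract}

\section{Introduction}

A representation trained on data-rich source tasks is often frozen and reused on a target task with few samples. The standard model of this practice gives task $t$ the mean function $f_t^*\circ h^*$, with a shared representation $h^*$ and a task-specific prediction function, or head, $f_t^*$ \citep{maurer,du,tjj}. Transfer is then deduced from the diversity condition of \citet{tjj}: for every target and every candidate representation $h$,
\[
\text{best target error using }h\ \le\ \nu\cdot(\text{best average source error using }h)+\mu .
\]
Later guarantees rest on the same condition \citep{watkins,shimizu} or on a sequential analogue \citep{wang}.

The condition is well understood when errors in the predictions control errors in linear scores. This is the case for linear heads. It is also the case for logistic and softmax heads with bounded scores, with constants that grow exponentially in the bound \citep{tjj,xt,zhao,nielsen}. A ReLU head is different, because a negative score can be changed to any other negative number at no cost. \citet{xt} asked how many tasks are needed for nonlinear heads. They proved a $2^{\Omega(d)}$ lower bound for a class of ReLU neurons on $d$ features, and a general lower bound through the eluder dimension of the dual class.

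Their hard instance has a constant true representation and neurons that fire only on small spherical caps. It leaves open what happens for ordinary neurons on features that use many dimensions. To our knowledge, no polynomial bound was known there for unrestricted representations, even with Gaussian features. We study two questions:
\[
\begin{array}{c}
\textit{How many ReLU tasks achieve diversity when the features are high-dimensional?}\\
\textit{How does this number depend on the capacity of the learner?}
\end{array}
\]
The second question does not arise for linear heads, where $d$ tasks suffice at every width.

It is known that a wide random ReLU layer is injective \citep{puthawala}. Injectivity does not settle our questions, since the learner chooses its own weights as well as its own features. Work on matrix completion from positive entries \citep{liu} is closer, but it concerns recovering a finite symmetric low-rank matrix. We need a bound on every approximate fit, including fits of much higher rank. \citet{collins} analyze multi-task learning with ReLU units inside the representation, with linear heads.

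\paragraph{Main contributions.}
\begin{enumerate}
\item For every feature distribution satisfying a near-orthogonality condition, $O(D\log d)$ random tasks are diverse against all measurable representations of width $D$, with $\nu=O(D)$ and polynomially small $\mu$ (Theorem~\ref{thm:main}). At $D=d$ this is within one logarithm of the linear case.
\item For $D\ge2d$, no choice of $o(D\log d)$ ReLU tasks achieves such a bias, however large $\nu$ is (Theorem~\ref{thm:lower}). The number of tasks is therefore governed by the width of the learner.
\item If the width is unlimited and the features have squared norm at most $S$, the optimal bias is of order $\min\{1,dS/T\}$ (Theorems~\ref{thm:norm} and~\ref{thm:normlower}).
\end{enumerate}

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\clip(s)=\min\{\max\{s,0\},1\}$. Logarithms are natural.

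\paragraph{Problem setup.} All tasks share an input $X\sim P_X$ on a space $\mathcal X$. The true features are $Z=h^*(X)\in\R^d$, and we write $z=h^*(x)$. Source task $t\in[T]$ has mean function $\sigma(\ip{w_t}{z})$ for an activation $\sigma$. We call the tasks \emph{random} if $w_1,\dots,w_T$ are independent $\mathcal N(0,I_d/d)$ vectors.

A target task has mean function $g(Uz)$, where $g:\R^m\to[0,1]$ is $1$-Lipschitz and $\|U\|_{\op}\le1$. One may think of $U$ as the first layer of a network and of $g$ as all its remaining layers.

\paragraph{Learning algorithm.} In the first phase, the learner chooses a measurable $h:\mathcal X\to\R^D$ and weights $v=(v_1,\dots,v_T)$ in $\R^D$. Its excess square loss is
\[
\Eso(v,h)=\E\,e(X),\qquad e(x)=\frac1T\sum_{t=1}^T\big(\sigma(\ip{v_t}{h(x)})-\sigma(\ip{w_t}{z})\big)^2 .
\]
In the second phase, it freezes $h$ and fits a matrix $A\in\R^{m\times D}$, with excess loss
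\[
\Eta(A,h)=\E\big(g(Ah(X))-g(UZ)\big)^2 .
\]
Offsets in the learned heads are covered by appending a constant coordinate to $h$. Our upper bounds hold for all $(v,h)$, so they do not depend on how the first phase is trained.

\subsection{Diversity}

The next definition is that of \citet{tjj}, in the parametrization of \citet{xt}.

\begin{defn}
The source tasks are $(\nu,\mu)$-diverse for $g$ at width $D$ if, for all $\|U\|_{\op}\le1$ and all measurable $h:\mathcal X\to\R^D$,
\[
\inf_A\Eta(A,h)\le\nu\inf_v\Eso(v,h)+\mu .
\]
\end{defn}

Only the first layer of the target is refitted here. Fitting $g$ as well can only decrease the left side.

\subsection{Assumptions}

\begin{aspt}[Spread features]\label{as:spread}
Almost surely $\sqrt d/2\le\|Z\|\le2\sqrt d$. For an independent copy $Z'$, the cosine $\rho=\ip{Z}{Z'}/(\|Z\|\|Z'\|)$ satisfies $(\E|\rho|^p)^{1/p}\le d^{-c}$, where $p=\log^2d$ and $c>0$ is a constant.
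\end{aspt}

For large $d$, the uniform distributions on the sphere of radius $\sqrt d$ and on $\{\pm1\}^d$ qualify with any $c<1/2$. More generally, given the norm condition, it suffices that all one-dimensional marginals of $Z$ have sub-Gaussian norm at most $d^{1/2-2c}$, as one sees by conditioning on $Z'$. No symmetry, independence or density is required. If the assumption holds only conditionally on an event of probability $1-\beta$, our upper bounds hold with $\beta$ added to the bias. This covers $Z\sim\mathcal N(0,I_d)$.

\begin{aspt}[Activation]\label{as:act}
The function $\sigma$ is measurable, and there are $\kappa>0$ and a compact interval $I$ of positive length such that
\[
|\sigma(s')-\sigma(s)|\ge\kappa\min\{|s'-s|,1\}\qquad\text{for all }s\in I,\ s'\in\R .
\]
\end{aspt}

ReLU satisfies this with $I=[1,2]$ and $\kappa=1$. It also holds for $\clip$, sigmoid, tanh, GELU, and their translates by a constant. Unless called absolute, the constants $C,C'$ and the meaning of ``large $d$'' depend only on $c$, $I$, $\kappa$ and an exponent $a$ fixed in each statement.

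\section{Diversity from $O(D\log d)$ source tasks}

\begin{thm}\label{thm:main}
Fix $a\ge1$ and suppose Assumptions~\ref{as:spread} and~\ref{as:act} hold. Let $d$ be large, $d\le D\le d^a$, and $T\ge CD\log d$. With probability at least $1-d^{-a}$, $T$ random tasks have the following property. For every measurable $h:\mathcal X\to\R^D$ and every $v$, there is a matrix $A\in\R^{d\times D}$ with
\begin{equation}\label{eq:main}
\E\min\{\|Ah(X)-Z\|^2,1\}\le CD\,\Eso(v,h)+d^{-a}.
\end{equation}
In particular, the tasks are $(CD,d^{-a})$-diverse at width $D$ for all $g$ simultaneously.
\end{thm}

The proof of \eqref{eq:main} is in Appendix~\ref{app:main}. Diversity follows by using $UA$ as the first layer of the target, since $(g(UAh)-g(UZ))^2\le\min\{\|Ah-Z\|^2,1\}$.

At $D=d$, we get $O(d\log d)$ tasks and $\nu=O(d)$. This order of $\nu$ is optimal for ReLU tasks on spherical features. Indeed, if all $\|w_t\|\le2$, some unit vector $u$ has $\frac1T\sum_t\ip{w_t}{u}^2\le4/d$. Deleting the direction $u$ from $Z$ costs at most $4/d$ on the source tasks and a constant on the target $\clip(\ip uz)$.

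The theorem can be inserted into any transfer bound that assumes diversity. For example, take $g=\clip$ and target labels in $[0,1]$. The target class has pseudo-dimension at most $D$. By the standard uniform convergence bound, empirical risk minimization on $n_{ta}$ fresh samples then has excess error
\[
O\Big(D\,\Eso(\hat v,\hat h)+d^{-a}+\sqrt{(D+\log(1/\delta))/n_{ta}}\Big)
\]
with probability $1-\delta$, where $(\hat v,\hat h)$ is the output of the first phase.

\subsection{Concentration over the active tasks}

Define the score errors
\[
M_t(x)=\ip{v_t}{h(x)}-\ip{w_t}{z}.
\]
If most of them were small, least squares would recover $z$ from $h(x)$. The source loss controls them only on the \emph{active set} $\mathcal A(x)=\{t:\ip{w_t}{z}\in I\}$, where Assumption~\ref{as:act} gives
\begin{equation}\label{eq:active}
\sum_{t\in\mathcal A(x)}\min\{M_t(x)^2,1\}\le Te(x)/\kappa^2 .
\end{equation}

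As $x$ varies, the vector $(M_t(x))_t$ stays in a subspace of dimension at most $D+d$. On an incoherent subspace of this dimension, $O(D\log D)$ independently sampled coordinates control the whole vector. But the active set is far from an independent sample. It is determined by the $d$ numbers in $z$, while $T$ may be any power of $d$. The randomness of the $w_t$ does not help directly, because the learner selects the subspace after they are drawn.

We show that suitable signed weights on the active set concentrate as if it were an independent sample.

\begin{prop}\label{prop:conc}
Fix $a\ge1$ and suppose Assumption~\ref{as:spread} holds. There are constants $\Gamma,C\ge1$ and a measurable function $G(x,w)$, vanishing unless $\ip wz\in I$, with $|G|\le\Gamma$ and $|1-G|\le\Gamma$, such that the following holds. Let $d$ be large, $T\le d^{a+1}$ and $\tau=1/(C\log d)$. With probability at least $1-d^{-a-1}$ over random tasks, every family $m_1,\dots,m_T$ in any $\R^n$ with $\sum_tm_tm_t^\top\preceq I_n$ and $\max_t\|m_t\|^2\le\tau$ satisfies
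\[
\PP_X\Big(\Big\|\sum_{t=1}^T\big(1-G(X,w_t)\big)m_tm_t^\top\Big\|_{\op}>\frac14\Big)\le2d^{-a-1}.
\]
\end{prop}

The proof is in Appendix~\ref{app:conc}. We choose $G$ so that $1-G$ has no Hermite components of low degree. This way of making functions of nearly orthogonal projections almost uncorrelated is familiar from statistical query lower bounds \citep{dks}. Reweighting an observation pattern to imitate a uniform one also appears in semi-random matrix completion \citep{chengge}. To pass from small correlations to an operator norm, we prove a deterministic trace inequality (Lemma~\ref{lem:trace}). It is a variant of the inequality of \citet{pisier} for $p$-orthogonal sums. By using a larger family of mixed moments, it obtains a constant of order $\sqrt p$ in place of $p$. This is the reason for the single logarithm in Theorem~\ref{thm:main}.

\section{Wider learners need more source tasks}

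For our lower bounds, the \emph{spherical instance} has input $X=(Z,\xi)$. Here $Z$ is uniform on the sphere of radius $\sqrt d$, and $\xi$ is an independent uniform variable on $[0,1]$ on which no task depends.

\begin{thm}\label{thm:lower}
Consider the spherical instance with $d$ larger than an absolute constant. Let $\sigma$ vanish on $(-\infty,0]$ and let $g=\clip$. Let $2d\le D\le e^{d/5}$, let $L$ be an integer with $1\le L\le(\log d)/10$, and let $T\le DL/4$. For any nonzero $w_1,\dots,w_T$, there are a unit vector $u$, a representation $h$ of width $D$ and weights $v$ such that $\Eso(v,h)=0$, while the target $g(\ip uz)$ has
\[
\inf_A\Eta(A,h)\ge e^{-4L}/3000 .
\]
\end{thm}

The learner in the proof (Appendix~\ref{app:lower}) splits the tasks into blocks of size $L$ and gives each block a private copy of one feature. It corrupts that copy whenever the whole block is inactive. Taking $L=\lfloor(\log d)/10\rfloor$ and combining with Theorem~\ref{thm:main} gives the following.

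\begin{cor}\label{cor:tight}
Fix $a>1$, let $\sigma$ be ReLU or $\clip$, and let $2d\le D\le d^a$. On the spherical instance, the least number of tasks that are $(\nu,d^{-a})$-diverse for $g=\clip$ at width $D$, for some finite $\nu$, is $\Theta(D\log d)$. Random tasks attain this order with $\nu=O(D)$.
\end{cor}

For $\sigma=\clip$, the source and target heads belong to the same class. Note also that the true features and the true head class do not change with $D$. No complexity measure of those two objects alone, such as the dual eluder dimension on the true feature space, can therefore characterize the number of tasks.

\subsection{Low-dimensional features}

Without the cosine condition in Assumption~\ref{as:spread}, inequality \eqref{eq:main} can fail for every $T$.

\begin{prop}\label{prop:circle}
Let $X=(Z,\xi)$, with $\xi$ as above and $Z$ uniform on the circle of radius $\sqrt d$ in the first two coordinates. Let $\sigma$ vanish on $(-\infty,0]$. There is a representation $h$ of width $5$ that fits every task $\sigma(\ip wz)$ exactly and has $\inf_A\E\min\{\|Ah(X)-Z\|^2,1\}\ge1/4-o(1)$ as $d\to\infty$.
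\end{prop}

\begin{proof}
For $b\in\{\pm1\}^2$ put $n_b=-b_1\sqrt d\,\xi\,\one\{b_1Z_1<0,\ b_2Z_2<0\}$, and let $h=(Z_2,(Z_1+n_b)_b)$. Suppose the first two coordinates $w^{(1)},w^{(2)}$ of $w$ have sign pattern $b$. The score $w^{(1)}(Z_1+n_b)+w^{(2)}Z_2$ differs from $\ip wZ$ only where both are nonpositive, so it fits the task.

The first coordinate of $Ah-Z$ has the form $\theta Z_2+(\sum_b\beta_b-1)Z_1+\sum_b\beta_bn_b$. If some $|\beta_b|\ge1/8$, then given $Z$ in the corresponding quadrant it is uniform on an interval of length at least $\sqrt d/8$. Otherwise, given $\xi$, it is affine in $Z$ on each quadrant, with gradient of norm at least $1/2$. In both cases there is a quadrant on which its absolute value exceeds $1$ with conditional probability $1-o(1)$, uniformly in $A$.
\end{proof}

\section{Learners with bounded norm}

Theorem~\ref{thm:lower} shows that a very wide learner needs very many tasks. A norm constraint limits this growth. We say that $(v,h)$ has \emph{budget} $S$ if $\|v_t\|\le3$ for all $t$ and $\|h(x)\|^2\le S$ for all $x$. The width may be any finite number. With polynomially many random tasks, the true model has budget $4d$ with high probability.

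\begin{thm}\label{thm:norm}
Fix $a\ge1$ and suppose Assumptions~\ref{as:spread} and~\ref{as:act} hold. Let $d$ be large and $Cd\le T\le d^a$. With probability at least $1-d^{-a}$, $T$ random tasks have the following property. For every $S\ge4d$, every $(v,h)$ with budget $S$, and every target $g(Uz)$ with $\|U\|_F\le1$, there is an $A$ with $\|A\|_F\le12\sqrt d$ and
\[
\Eta(A,h)\le C\sqrt{dS}\ \Eso(v,h)+C\,\frac{dS}{T}.
\]
\end{thm}

\begin{thm}\label{thm:normlower}
Consider the spherical instance with $d$ larger than an absolute constant. Let $\sigma$ vanish on $(-\infty,0]$, let $g(s)=\clip(s+1/2)$, and let $S\ge4d$. For any $w_1,\dots,w_T$ with $0<\|w_t\|\le2$, there are a unit vector $u$ and a pair $(v,h)$ with budget $S$ such that $\Eso(v,h)=0$, while the target $g(\ip uz)$ has
\[
\inf_A\Eta(A,h)\ge c_0\min\{1,dS/T\}.
\]
Here $c_0>0$ is an absolute constant.
\end{thm}

The proofs are in Appendices~\ref{app:norm} and~\ref{app:normlower}. For a budget $S=\Theta(d)$ and a small bias $\mu\ge d^{-O(1)}$, they show that $\Theta(d^2/\mu)$ ReLU tasks are necessary and sufficient for these targets, again with $\nu=O(d)$.

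\section{Discussions}

For spread features and single-neuron source heads, diversity costs $O(D\log d)$ tasks under a width constraint and $O(dS/\mu)$ tasks under a norm constraint. Both orders are attained for ReLU. In the first case the tasks identify the features up to a linear map, which is why no extra layers are needed for the target.

The results have several limits. The constants grow quickly with $a/c$ and have not been optimized. For constant bias, or for spherical features with $D=d$, we do not know whether the factor $\log d$ is needed. The lower bounds concern a single-neuron target head; a deeper head might avoid them by applying the source heads and inverting the result.

Finally, Theorem~\ref{thm:main} does not extend to learners whose source heads have spare hidden units. Let $\sigma$ be ReLU, let $\varsigma$ be a random sign contained in the input, and take $h=(\varsigma Z,\varsigma)$. For $K\ge\sup|\ip wZ|$,
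\[
\sigma(\ip wZ)=\sigma\big(\ip w{\varsigma Z}+K(\varsigma-1)\big)+\sigma\big(-\ip w{\varsigma Z}-K(\varsigma+1)\big).
\]
Thus two units fit every task, while $Ah$ is odd in $\varsigma$ and cannot equal $Z$. It remains open whether polynomially many tasks suffice when the true heads are multi-layer networks that use all their units.

\appendix

\section{Proof of Proposition~\ref{prop:conc}}\label{app:conc}

We first construct the weights.

\begin{lem}\label{lem:G}
For each integer $J\ge1$ there are $\Gamma=\Gamma(J,I)\ge1$ and a measurable $G(x,w)$, vanishing unless $\ip wz\in I$, such that $G$ and $\varphi=1-G$ are bounded in absolute value by $\Gamma$ and
\begin{equation}\label{eq:mehler}
\big|\E_{w\sim\mathcal N(0,I_d/d)}\,\varphi(x,w)\varphi(x',w)\big|\le\Gamma^2|\rho|^J .
\end{equation}
Here $x,x'$ are any inputs whose features have norms in $[\sqrt d/2,2\sqrt d]$, and $\rho$ is the cosine between those features.
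\end{lem}

\begin{proof}
Let $\zeta\sim\mathcal N(0,1)$ and $r\in[1/2,2]$. We seek a polynomial $P_r$ of degree less than $J$ with
\[
\E\big[\one_I(r\zeta)P_r(r\zeta)(r\zeta)^j\big]=\E(r\zeta)^j,\qquad 0\le j<J .
\]
The matrix $(\E[\one_I(r\zeta)(r\zeta)^{i+j}])_{i,j}$ of this linear system is positive definite and continuous in $r$. So $P_r$ exists, is continuous in $r$, and is bounded on $I$ uniformly in $r$.

Set $G(x,w)=(\one_IP_r)(\ip wz)$ with $r=\|z\|/\sqrt d$. Then $\varphi(x,w)$ is a bounded function of the standard normal variable $\ip wz/r$, and is orthogonal to all polynomials of degree less than $J$. The corresponding variables for $x$ and $x'$ have correlation $\rho$. Let $\hat\varphi_j,\hat\varphi_j'$ be the two sequences of orthonormal Hermite coefficients. Mehler's formula shows that the expectation in \eqref{eq:mehler} equals $\sum_{j\ge J}\hat\varphi_j\hat\varphi'_j\rho^j$. Cauchy--Schwarz and Parseval's identity finish the proof.
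\end{proof}

For an integer $q\ge1$, let $\|\cdot\|_{2q}$ denote the Schatten norm. We use the noncommutative Khintchine inequality \citep{lp,mackey}: for real symmetric matrices $B_t$ and independent uniform signs $\eta_t$,
\begin{equation}\label{eq:nck}
\E\Big\|\sum_t\eta_tB_t\Big\|_{2q}^{2q}\le(2q)^q\tr\Big(\sum_tB_t^2\Big)^q .
\end{equation}
A \emph{singleton} of a tuple in $[T]^{2q}$ is an index that occurs in it exactly once. Let $\mathcal S$ be the set of tuples with at least $q$ singletons.

\begin{lem}\label{lem:trace}
For any real symmetric matrices $B_1,\dots,B_T$, with $C_0=2\cdot96^2$,
\[
\tr\Big(\sum_tB_t\Big)^{2q}\le2\sum_{(t_1,\dots,t_{2q})\in\mathcal S}\tr(B_{t_1}\cdots B_{t_{2q}})+(C_0q)^q\tr\Big(\sum_tB_t^2\Big)^q .
\]
\end{lem}

\begin{proof}
Let $F_s$ be the sum of $\tr(B_{t_1}\cdots B_{t_{2q}})$ over tuples with exactly $s$ singletons, and let $F(\lambda)=\sum_sF_s\lambda^s$. Put
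\[
N=\Big\|\sum_tB_t\Big\|_{2q},\qquad b=12\sqrt{2q}\,\Big(\tr\Big(\sum_tB_t^2\Big)^q\Big)^{1/(2q)} .
\]
Then $F(1)=N^{2q}$. We may assume $b>0$.

Fix $\lambda\in\mathbb C$ with $|\lambda|\le1$. The function
\[
\vartheta\mapsto1+2\operatorname{Re}\Big(\frac\lambda3e^{-i\vartheta}+\sum_{k\ge2}3^{-k}e^{-ik\vartheta}\Big)
\]
is at least $1-2(\frac13+\frac16)=0$, so it is a probability density with respect to $d\vartheta/2\pi$. Under this density, $\epsilon=3e^{i\vartheta}$ has $\E\epsilon=\lambda$ and $\E\epsilon^k=1$ for every $k\ge2$. For independent copies $\epsilon_t$, expanding the power therefore gives
\[
F(\lambda)=\E\tr\Big(\sum_t\epsilon_tB_t\Big)^{2q}.
\]

Write $\epsilon_t=\lambda+\operatorname{Re}(\epsilon_t-\lambda)+i\operatorname{Im}(\epsilon_t-\lambda)$. We symmetrize and then apply \eqref{eq:nck} conditionally on the $\epsilon_t$. Since $\sum_t(\operatorname{Re}\epsilon_t)^2B_t^2\preceq9\sum_tB_t^2$, we obtain
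\[
\Big(\E\Big\|\sum_t\operatorname{Re}(\epsilon_t-\lambda)B_t\Big\|_{2q}^{2q}\Big)^{1/(2q)}\le2\Big(\E\Big\|\sum_t\eta_t\operatorname{Re}(\epsilon_t)B_t\Big\|_{2q}^{2q}\Big)^{1/(2q)}\le\frac b2 .
\]
The same bound holds for the imaginary parts. Every complex square matrix $Y$ satisfies $|\tr Y^{2q}|\le\|Y\|_{2q}^{2q}$, so Minkowski's inequality yields
\[
|F(\lambda)|\le(|\lambda|N+b)^{2q}\qquad(|\lambda|\le1).
\]

Let $\bar N=\max\{N,8b\}$. Cauchy's estimate on the circle $|\lambda|=b/\bar N$ gives $|F_s|\le(2b)^{2q}(\bar N/b)^s$. As $\bar N/b\ge8$,
\[
\sum_{s<q}|F_s|\le(2b)^{2q}(\bar N/b)^q=(4b\bar N)^q\le\tfrac12\bar N^{2q}\le\tfrac12N^{2q}+\tfrac12(8b)^{2q}.
\]
Insert this in $N^{2q}=\sum_{s\ge q}F_s+\sum_{s<q}F_s$ and rearrange.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Take
\[
J=\lceil(4a+8)/c\rceil,\qquad q=\lceil(2a+2)\log d\rceil,
\]
and let $G,\varphi,\Gamma$ come from Lemma~\ref{lem:G}. Choose $C$ so that $\tau\le1/(16eC_0q\Gamma^2)$. Write $\varphi_t(x)=\varphi(x,w_t)$ and define
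\[
\Delta=\sum_{(t_1,\dots,t_{2q})\in\mathcal S}\Big|\E_X\prod_{i=1}^{2q}\varphi_{t_i}(X)\Big| .
\]
This random variable depends only on the tasks.

Fix a tuple in $\mathcal S$, and let $k_t$ be the multiplicity of $t$ in it. Let $X'$ be an independent copy of $X$. The $w_t$ are independent, and \eqref{eq:mehler} applies to each of the at least $q$ singletons. Hence
\[
\E_w\Big(\E_X\prod_i\varphi_{t_i}(X)\Big)^2=\E_{X,X'}\prod_t\E_{w_t}\big(\varphi_t(X)\varphi_t(X')\big)^{k_t}\le\Gamma^{4q}\,\E|\rho|^{Jq}\le\Gamma^{4q}d^{-(4a+8)q}.
\]
The last step uses Assumption~\ref{as:spread}, since $Jq\le\log^2d$ for large $d$. There are at most $T^{2q}\le d^{(2a+2)q}$ tuples, so $\E_w[16^q\Delta]\le(16\Gamma^2/d^2)^q\le d^{-q}$. By Markov's inequality, for large $d$ the event $2\cdot16^q\Delta\le d^{-a-1}$ has probability at least $1-d^{-a-1}$.

On this event, take any family $(m_t)$ as in the statement. For each $x$, apply Lemma~\ref{lem:trace} to $B_t=\varphi_t(x)m_tm_t^\top$. A product of the matrices $m_tm_t^\top$ has trace at most $1$ in absolute value, and this trace does not depend on $x$. The matrix $\sum_tB_t^2$ has rank at most $T$ and operator norm at most $\Gamma^2\tau$. Averaging over $x$ gives
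\[
\E_X\tr\Big(\sum_t\varphi_t(X)m_tm_t^\top\Big)^{2q}\le2\Delta+T(C_0q\Gamma^2\tau)^q .
\]
By Markov's inequality, the operator norm exceeds $1/4$ with probability at most $2\cdot16^q\Delta+Te^{-q}\le2d^{-a-1}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The learner's weights need not be incoherent. We deal with this through a regularized version of the coherence-reducing reweighting of \citet{cohen}.

\begin{lem}\label{lem:weights}
Let $b_1,\dots,b_T\in\R^n$ and $\gamma,\tau>0$. There are weights $\pi_t\in(0,1]$, at most $n/\tau$ of which differ from $1$, such that $\Sigma=\gamma I_n+\sum_t\pi_tb_tb_t^\top$ satisfies $\pi_tb_t^\top\Sigma^{-1}b_t\le\tau$ for all $t$.
\end{lem}

\begin{proof}
The function $\log\det(\gamma I_n+\sum_te^{-s_t}b_tb_t^\top)+\tau\sum_ts_t$ is continuous and coercive on $[0,\infty)^T$. Take a minimizer and set $\pi_t=e^{-s_t}$. The $t$-th partial derivative there is $\tau-\pi_tb_t^\top\Sigma^{-1}b_t$. It is nonnegative, and it vanishes if $\pi_t<1$. Since $\sum_t\pi_tb_t^\top\Sigma^{-1}b_t\le n$, it vanishes for at most $n/\tau$ indices.
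\end{proof}

\begin{lem}\label{lem:span}
There are absolute constants $C_1,c_1>0$ such that if $T\ge C_1d$, then with probability at least $1-e^{-c_1T}$ the following holds. For every unit $u\in\R^d$, at least $T/2$ of the random tasks satisfy $|\ip{w_t}u|\ge1/(2\sqrt d)$.
\end{lem}

\begin{proof}
Each set $\{w:|\ip wu|\ge1/(2\sqrt d)\}$ has probability greater than $0.6$. These sets are unions of two halfspaces, so they form a class of VC dimension $O(d)$. Apply the Vapnik--Chervonenkis inequality with accuracy $0.1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $G,\Gamma,\tau$ from Proposition~\ref{prop:conc}, and let $T_0=\lceil8D/\tau\rceil=\Theta(D\log d)$. For large $d$ we have $C_1d\le T_0\le d^{a+1}$ and $\tau T_0\le9D$. We first treat $T=T_0$. We work on the intersection of the events in Proposition~\ref{prop:conc} and Lemma~\ref{lem:span}, which has probability at least $1-2d^{-a-1}$.

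\emph{The linear map.} Fix $(v,h)$. Set $b_t=(v_t,-w_t)$ and $y(x)=(h(x),z)$ in $\R^{D+d}$, so that $M_t=\ip{b_t}{y}$. By dominated convergence we can choose $\gamma>0$ with
\begin{equation}\label{eq:gamma}
\E\min\{1,\,32d\gamma\|y(X)\|^2/T\}\le d^{-a-1}.
\end{equation}
Apply Lemma~\ref{lem:weights}. The set $K=\{t:\pi_t=1\}$ omits at most $2D/\tau\le T/4$ tasks. Let $W_K$ and $V_K$ be the matrices with rows $w_t$ and $v_t$ for $t\in K$. Lemma~\ref{lem:span} gives $W_K^\top W_K\succeq\frac{T}{16d}I_d$.

Define $A=W_K^+V_K$, where $W_K^+$ is the pseudoinverse. Then $Ah(x)-z=W_K^+(M_t(x))_{t\in K}$. Therefore
\begin{equation}\label{eq:Q}
\|Ah(x)-z\|^2\le\frac{16d}{T}\,Q(x),\qquad Q:=y^\top\Sigma y=\gamma\|y\|^2+\sum_t\pi_tM_t^2 .
\end{equation}

\emph{Reduction to the active set.} The vectors $m_t=\sqrt{\pi_t}\,\Sigma^{-1/2}b_t$ satisfy the hypotheses of Proposition~\ref{prop:conc}. Call $x$ good if $\|\sum_t(1-G(x,w_t))m_tm_t^\top\|_{\op}\le1/4$. An input is good with probability at least $1-2d^{-a-1}$.

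We have $\pi_tM_t^2=\ip{m_t}{\Sigma^{1/2}y}^2$ and $\|\Sigma^{1/2}y\|^2=Q$. So $\pi_tM_t^2\le\tau Q$ for all $t$, and at a good input $\sum_t(1-G(x,w_t))\pi_tM_t^2\le Q/4$. Since $G(x,w_t)\le\Gamma\one\{t\in\mathcal A(x)\}$, a good input satisfies
\[
Q\le\gamma\|y\|^2+\frac Q4+\Gamma\sum_{t\in\mathcal A(x)}\pi_tM_t^2 .
\]
By \eqref{eq:active}, the active tasks with $|M_t|\le1$ contribute at most $Te(x)/\kappa^2$ to the last sum. There are at most $Te(x)/\kappa^2$ other active tasks, and each contributes at most $\tau Q$. Hence
\[
Q\le\gamma\|y\|^2+\frac Q4+\frac{\Gamma Te(x)}{\kappa^2}+\frac{9\Gamma De(x)}{\kappa^2}\,Q .
\]

If $36\Gamma De(x)\le\kappa^2$, this gives $Q\le2\gamma\|y\|^2+2\Gamma Te(x)/\kappa^2$. Together with \eqref{eq:Q} and $d\le D$, it implies
\[
\min\{\|Ah(x)-z\|^2,1\}\le\frac{36\Gamma D}{\kappa^2}\,e(x)+\min\{1,\,32d\gamma\|y(x)\|^2/T\}.
\]
If $36\Gamma De(x)>\kappa^2$, the same inequality holds because its right side exceeds $1$. It is thus valid at every good input. Averaging and using \eqref{eq:gamma}, we get
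\[
\E\min\{\|Ah(X)-Z\|^2,1\}\le\frac{36\Gamma D}{\kappa^2}\,\Eso(v,h)+3d^{-a-1}.
\]

\emph{More tasks.} For $T\ge T_0$, form $\lfloor T/T_0\rfloor\ge T/(2T_0)$ disjoint groups of $T_0$ tasks. By Markov's inequality, with probability at least $1-4d^{-a-1}$ the event used above holds for at least half of the groups. For any $(v,h)$, one of those groups has average source error at most $4\Eso(v,h)$. Apply the previous bound to that group.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
A uniformly random unit vector $u$ has $|\ip{w_t}u|>\|w_t\|/\sqrt2$ with probability at most $2e^{-d/4}$. As $2Te^{-d/4}<1$, we can fix $u$ for which this happens for no $t$. Decompose orthogonally
\[
z=su+z^\perp,\qquad w_t=\alpha_tu+w_t^\perp .
\]
Then $|\alpha_t|\le\|w_t^\perp\|$. Put $\omega_t=w_t^\perp/\|w_t^\perp\|$.

\emph{Blocks.} There are no $2L+1$ unit vectors with all pairwise inner products below $-1/(2L)$, as their sum would have negative squared norm. The Ramsey number for cliques of sizes $2L+1$ and $L$ is at most $\binom{3L-1}{L-1}\le8^L$. So any $8^L$ tasks include $L$ whose vectors $\omega_t$ have pairwise inner products at least $-1/(2L)$.

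Remove such blocks greedily, separately from $\{t:\alpha_t\ge0\}$ and from $\{t:\alpha_t<0\}$. Make each remaining task a block of its own. The number of blocks is $k\le T/L+2\cdot8^L\le D/2$. Let $\varsigma_j=1$ if block $j$ comes from the first set, and $\varsigma_j=-1$ otherwise.

\emph{The representation.} Extract independent uniform variables $\xi_1,\dots,\xi_k$ on $[0,1]$ from $\xi$. Define
\[
E_j=\{z:\ip{w_t^\perp}{z^\perp}+|\alpha_ts|\le0\text{ for all $t$ in block }j\},\qquad n_j=-8k\,\varsigma_j\xi_j\one_{E_j}(z).
\]
Let $h=(z^\perp,s+n_1,\dots,s+n_k)$. It has $d-1+k\le D$ coordinates, and we pad it with zeros. For $t$ in block $j$, choose $v_t$ so that
\[
\ip{v_t}h=\ip{w_t^\perp}{z^\perp}+\alpha_t(s+n_j)=\ip{w_t}z-8k|\alpha_t|\xi_j\one_{E_j}(z).
\]
The learned and true scores agree off $E_j$ and are both nonpositive on $E_j$. So $\Eso(v,h)=0$.

\emph{Each block is inactive often enough.} Let $R=\{z:1/4\le s\le3/4\}$. We claim that
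\begin{equation}\label{eq:prob}
\PP(E_j\cap R)\ge0.06\,e^{-4L}.
\end{equation}
Write $Z=\sqrt d\,\zeta/\|\zeta\|$ with $\zeta\sim\mathcal N(0,I_d)$. The event $E_j\cap R$ occurs if three conditions hold: $\ip{\omega_t}\zeta\le-1$ throughout the block, $\ip u\zeta\in[0.4,0.6]$, and $\|\zeta\|/\sqrt d\in[0.8,1.6]$. The first two are independent. The second has probability at least $0.07$, and the third fails with probability $e^{-\Omega(d)}$.

For the first, we use Slepian's inequality \citep{slepian}: for centered Gaussian variables of unit variance, the probability that all lie below given thresholds is nondecreasing in their correlations. We may therefore replace all correlations in the block by $-1/(2L)$. For a block of size $\ell\le L$, the resulting covariance has eigenvalues in $[1/2,3/2]$. Its density is thus at least $3^{-\ell/2}$ times that of $\mathcal N(0,I_\ell/2)$. Since $3^{-1/2}\,\PP(\mathcal N(0,1/2)\le-1)>e^{-4}$, the first condition has probability at least $e^{-4L}$. This proves \eqref{eq:prob} for large $d$.

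\emph{The target error.} Every linear function of $h$ has the form
\[
Y=\ip\theta{z^\perp}+\beta s+\sum_j\beta_jn_j,\qquad\beta=\sum_j\beta_j .
\]

Suppose first that $|\beta|\le1/4$. The reflection $s\mapsto-s$ preserves $P_X$ and every $n_j$. For $z\in R$ it changes the target by $s$ and the prediction $\clip(Y)$ by at most $s/2$. The two errors then differ by at least $1/8$, so their squares sum to at least $1/128$. The target error is at least $\PP(R)/128$.

Otherwise, some $|\beta_j|\ge1/(4k)$. Condition on $z\in E_j\cap R$ and on all $\xi_i$ with $i\ne j$. Then $Y$ is uniform on an interval of length at least $2$. With probability at least $1/2$ we have $\clip(Y)\in\{0,1\}$, and the squared error is then at least $1/16$. The target error is at least $\PP(E_j\cap R)/32$.

In both cases \eqref{eq:prob} gives the stated bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:norm}}\label{app:norm}

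\begin{proof}
Take $J,G,\varphi_t,\Gamma$ as in Appendix~\ref{app:conc}, and let $N_{st}=\E_X\varphi_s(X)\varphi_t(X)$. By \eqref{eq:mehler},
\[
\E_w\sum_{s\ne t}N_{st}^2\le T^2\Gamma^4\,\E|\rho|^{2J}\le\Gamma^4d^{-6a-16}.
\]
The diagonal entries of $N$ are at most $\Gamma^2$. Hence, with probability at least $1-d^{-a}$, we have $\|N\|_{\op}\le2\Gamma^2$, all $\|w_t\|\le2$, and the conclusion of Lemma~\ref{lem:span}. We work on this event. The bound on the Gram matrix $N$ implies, coordinate by coordinate, that
\begin{equation}\label{eq:bessel}
\sum_t\big\|\E[\varphi_t(X)F(X)]\big\|_F^2\le2\Gamma^2\,\E\|F(X)\|_F^2
\end{equation}
for every square-integrable matrix-valued $F$.

We next write $U$ as a combination of the tasks with small coefficients, which is a Kashin representation in the sense of \citet{lv}. By Lemma~\ref{lem:span}, the compact convex set $\{\frac1T\sum_t\lambda_tw_t:|\lambda_t|\le4\sqrt d\}$ has support function at least $1$ in every unit direction. So it contains the unit ball. Applying this to each row of $U$ gives vectors $\lambda_t\in\R^m$ with $\|\lambda_t\|\le4\sqrt d$ and $U=\frac1T\sum_t\lambda_tw_t^\top$. The matrix $A_0=\frac1T\sum_t\lambda_tv_t^\top$ satisfies
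\[
\|A_0\|_F\le12\sqrt d,\qquad A_0h(x)-Uz=\frac1T\sum_t\lambda_tM_t(x).
\]

Let $\psi$ be the Huber function, equal to $\|p\|^2/2$ for $\|p\|\le1$ and to $\|p\|-1/2$ otherwise. Let $A$ minimize $\E\psi(Ah(X)-UZ)$ over $\|A\|_F\le12\sqrt d$. Put $r(x)=\nabla\psi(Ah(x)-Uz)$ and $R^2=\E\|r(X)\|^2$. Then
\[
\|r\|^2=\min\{\|Ah-Uz\|^2,1\}\le\ip r{Ah-Uz}.
\]
In particular $\Eta(A,h)\le R^2$. First-order optimality gives $\E\ip r{(A_0-A)h}\ge0$, and therefore
\[
R^2\le\frac1T\sum_t\E\big[\ip r{\lambda_t}M_t\big]=\frac1T\sum_t\E\big[\varphi_t\ip r{\lambda_t}M_t\big]+\frac1T\sum_t\E\big[G(X,w_t)\ip r{\lambda_t}M_t\big].
\]

As in Appendix~\ref{app:main}, $M_t=\ip{b_t}y$, where now $\|b_t\|^2\le13$ and $\|y\|^2\le2S$. The $t$-th term of the first sum is $\lambda_t^\top\E[\varphi_t\,ry^\top]\,b_t$. By Cauchy--Schwarz and \eqref{eq:bessel} with $F=ry^\top$, the first average is at most $C'R\sqrt{dS/T}$.

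Only active tasks contribute to the second average. We have $|M_t|\le\min\{|M_t|,1\}+\sqrt{26S}\min\{M_t^2,1\}$. Using \eqref{eq:active} and $\|r\|\le1$, the second average is at most
\[
4\Gamma\sqrt d\;\E\Big[\|r\|\Big(\frac{\sqrt{e(X)}}\kappa+\frac{\sqrt{26S}\,e(X)}{\kappa^2}\Big)\Big]\le C'R\sqrt{d\,\Eso(v,h)}+C'\sqrt{dS}\,\Eso(v,h).
\]
Solving the resulting quadratic inequality for $R$, and using $d\le\sqrt{dS}$, proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:normlower}}\label{app:normlower}

\begin{proof}
Let $u$ be a unit eigenvector for the least eigenvalue of $\sum_tw_tw_t^\top$. Define $s,z^\perp,\alpha_t,w_t^\perp$ as in Appendix~\ref{app:lower}, so that $\sum_t\alpha_t^2\le4T/d$. Let $\varsigma_t=1$ if $\alpha_t\ge0$ and $\varsigma_t=-1$ otherwise. Extract independent uniform variables $\xi_+,\xi_-$ on $[0,1]$ from $\xi$. With $\eta=\min\{1,\sqrt{dS/(32T)}\}$, set
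\[
n_t=-\varsigma_t\,\eta\,\xi_{\varsigma_t}\one\{\ip{w_t}z<0\},\qquad h=\big(z^\perp,\ s+n_1,\ (\alpha_t(n_t-n_1))_{t\in[T]}\big).
\]
Let $v_t=(w_t^\perp,\alpha_t,\mathbf e_t)$, where $\mathbf e_t$ is the $t$-th basis vector of $\R^T$. Then $\ip{v_t}h=\ip{w_t}z+\alpha_tn_t$. This only lowers scores that are already negative, so $\Eso(v,h)=0$. The pair has budget $S$, because $\|v_t\|^2\le5$ and
\[
\|h\|^2\le(\sqrt d+1)^2+16\eta^2T/d\le2d+S/2\le S .
\]

Every linear function of $h$ has the form $Y=\ip\theta{z^\perp}+\beta s+\sum_t\beta_tn_t$ with $\sum_t\beta_t=\beta$. Thus $Y-s=\ell(z)-\xi_+N_+(z)+\xi_-N_-(z)$, where
\[
\ell(z)=\ip\theta{z^\perp}+(\beta-1)s,\qquad N_\pm(z)=\eta\sum_{t:\,\varsigma_t=\pm1}\beta_t\one\{\ip{w_t}z<0\}.
\]
Let $V=\ell^2+N_+^2+N_-^2$. The variables $1,\xi_+,\xi_-$ are linearly independent in $L^2$, so $\E[(Y-s)^2\mid z]\ge c_2V$ for an absolute constant $c_2>0$. Also $(Y-s)^2\le3V$. When $|s|\le1/4$,
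\[
(g(Y)-g(s))^2\ge\min\{(Y-s)^2,1/16\}\ge(Y-s)^2\min\{1,1/(48V)\}.
\]
The target error is therefore at least
\begin{equation}\label{eq:V}
\frac{c_2}{48}\,\E\big[\one_R\min\{V,1\}\big],\qquad R=\{z:1/8\le|s|\le1/4\}.
\end{equation}
The probability of $R$ is bounded below by an absolute constant. Both $R$ and the law of $Z$ are invariant under the maps $s\mapsto-s$ and $z\mapsto-z$.

If $|\beta|\le1/2$, the first map changes $\ell$ by at least $1/8$ on $R$. So $V\ge1/256$ on at least half of $R$.

If $|\beta|>1/2$, then for one of the two signs the sum $\beta_\pm=\sum_{t:\,\varsigma_t=\pm1}\beta_t$ has absolute value at least $1/4$. Almost surely $N_\pm(z)+N_\pm(-z)=\eta\beta_\pm$. So $V\ge\eta^2/64$ on at least half of $R$.

In both cases \eqref{eq:V} is at least an absolute constant times $\eta^2$.
\end{proof}

\end{document}
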